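\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sym}{sym}

\title{Learning sums of ridge functions at the computational threshold:\\ gradient-based training with $Md^{p/2}$ samples and gains from label transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
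\maketitle

\begin{abstract}
We consider additive targets $f_*(x)=M^{-1/2}\sum_{m=1}^M f_m(\ip{v_m}{x})$ on Gaussian inputs, where the unknown polynomial links have information exponent $p\ge3$ and $M$ grows with the dimension $d$. For $M\lesssim\sqrt d$ nearly orthogonal features, Oko, Song, Suzuki and Wu trained a two-layer network from $\tilde O(Md^{p-1})$ samples and gave a correlational statistical query lower bound of order $Md^{p/2}$. We close this gap. Layer-wise training with smoothed minibatch gradients reaches $L^2$ error $\eps$ with $\tilde O(Md^{p/2}+Md\eps^{-2})$ samples and $\tilde O(M)$ neurons, and the second term is minimax optimal. With a spectral initialization, the same sample size suffices for all well-conditioned features, up to $M=d$, and for $M=d^\gamma$ random features with $\gamma<\lfloor(p-1)/2\rfloor$. Finally, we show that powers of the label can beat the correlational bound, and we give a full statistical query lower bound that matches the resulting rate for a range of even links.
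\end{abstract}

\section{Introduction}

The subject of this paper is regression on $x\sim\mathcal N(0,I_d)$ with the additive target
\begin{equation}\label{eq:model}
y=f_*(x)+\nu,\qquad f_*(x)=\frac1{\sqrt M}\sum_{m=1}^M f_m(\ip{v_m}{x}),\qquad \nu\sim\mathcal N(0,\varsigma^2).
\end{equation}
Both the unit vectors $v_m$ and the links $f_m$ are unknown. When $M$ diverges, \eqref{eq:model} describes a wide teacher network, or many tasks that are observed only through their sum. Its difficulty depends on the \emph{information exponent} $p$, the lowest degree in the Hermite expansion of the links \cite{BGJ21}.

The main theorem of Oko, Song, Suzuki and Wu \cite{OSSW24} concerns $M\lesssim\sqrt d$ nearly orthogonal features. It shows that online SGD followed by a convex fit reaches $L^1$ error $\eps$ with
\[
\tilde O\big(Md^{p-1}+Md\eps^{-2}+M^{5/2}\eps^{-3}\big)\ \text{first-layer samples and}\ \tilde O\big(M^{C_p+1/2}\eps^{-1}\big)\ \text{neurons},
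\]
where $C_p\ge1$ grows with the ratio between the leading Hermite coefficients of different tasks. Their correlational statistical query (CSQ) lower bound corresponds to only $Md^{p/2}$ samples. That work leaves three questions open.
\begin{enumerate}
\item Can gradient-based training attain $Md^{p/2}$?
\item Are near-orthogonality and $M\lesssim\sqrt d$ needed?
\item How much can be gained from non-correlational information?
\end{enumerate}

\subsection{Our Contributions}

Table~\ref{tab} compares the results.
\begin{itemize}
\item Section~\ref{sec:gd} answers the first question. In the setting of \cite{OSSW24}, a two-layer network of width $\tilde O(M)$ reaches $L^2$ error $\eps$ from $\tilde O(Md^{p/2}+Md\eps^{-2})$ samples. The first term matches the CSQ bound, and the second is necessary for every estimator.
\item Section~\ref{sec:gen} removes near-orthogonality at no cost in samples. It allows constant correlations between features, $M=d$, and, for $p\ge5$, polynomially more features than dimensions.
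\item Section~\ref{sec:sq} studies label transformations. For a common link $f$, let $\beta_k$ be the lowest power of $f$ that correlates with the $k$-th Hermite polynomial. We give upper and lower bounds in terms of $n_*=\min_kM^{\beta_k}d^{k/2}$. In particular, Hermite links, which are the hard case for CSQ, can be learned from $\tilde O(M^2d+M^{1+p/2})$ samples when the features are orthonormal.
\end{itemize}

\begin{table}[ht]\centering\small
\begin{tabular}{llll}\toprule
Result & Features & Method & Samples (fixed $\eps$, up to logarithms)\\\midrule
\cite{OSSW24} & nearly orthogonal, $M\lesssim\sqrt d$ & online SGD & $Md^{p-1}$\\
\cite{RNWL25} & orthonormal, $M\le d^c$ & online SGD & $d^{p-1}\mathrm{poly}(M)$\\
Theorem~\ref{thm:main} & nearly orthogonal, $M\le\sqrt d$ & smoothed gradient steps & $Md^{p/2}$\\
Theorem~\ref{thm:gen} & well-conditioned, $M\le d$ & spectral start & $Md^{p/2}$\\
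Theorem~\ref{thm:gen} & random, $M=d^\gamma$, $\gamma<\lfloor\frac{p-1}2\rfloor$ & spectral start & $Md^{p/2}$\\
Theorem~\ref{thm:label} & orthonormal, $M\le d$ & label powers & at most $n_*+M^{1+p/2}$\\\midrule
\cite{OSSW24} & nearly orthogonal & CSQ lower bound & $Md^{p/2}$\\\bottomrule
\end{tabular}
\caption{Sample complexity of \eqref{eq:model}. As in \cite{OSSW24}, a query tolerance is read as $n^{-1/2}$.}\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Gradient-based learning.}
For $M=1$, smoothing improves the rate $d^{p-1}$ to $d^{p/2}$ \cite{DNGL23}; see also \cite{CWL25}, which combines weight perturbation with large normalized steps. Our smoothed gradients come from this line and from the partial-trace and homotopy methods for tensor PCA \cite{HSSS16,ADGM17}. For growing $M$, Ren, Nichani, Wu and Lee \cite{RNWL25} analyze single-phase SGD with width $\tilde O(M)$ and a known even link. Unlike us, they allow task strengths of different orders. Ren and Lee \cite{RL24} learn the span of the features before the individual directions, as we do, but they need a nonzero second Hermite coefficient. Zhou, Xu, Du and Fazel \cite{ZXDF26} treat standard initialization, again with low-order components. To our knowledge, no earlier result attains $Md^{p/2}$ by gradient-based training with $p\ge3$ and polynomially growing $M$.

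\paragraph{Tensor methods.}
Moment methods learn two-layer networks from polynomially many samples \cite{JSA15}. The algorithms of \cite{MSS16,SS17,HSS19} tolerate errors that are small in a flattening of the tensor. For $p=4$ this holds at $n\approx Md^2$, so in some cases they already locate features to constant accuracy at that sample size. We borrow their idea of rounding through a Gaussian combination of the components. Our selection rule and residual iteration follow \cite{AGJ15}, and our whitening step is a form of operator scaling \cite{Gur04}.

\paragraph{Label transformations.}
The generative exponent \cite{DPLB24} governs the case $M=1$, and our SQ proof uses the likelihood expansion from that work. Our $\beta_2$ is the noise sensitivity exponent of Defilippis, Krzakala, Loureiro and Maillard \cite{DKLM26}. For even links they find the message-passing threshold $n/d\asymp M^{\beta_2}$, with $M\to\infty$ taken after $d\to\infty$. When $M$ is polynomial in $d$, all the $\beta_k$ compete.

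\section{Problem Setting}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\unit(w)=w/\|w\|$. A matrix written $O(\delta)$ has operator norm $O(\delta)$. Throughout,
\[
\ell=\log d,\qquad K=\lceil\ell^2\rceil,\qquad J=MK,\qquad \eta=\ell^{-10},
\]
and $d$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Implicit constants may depend on the fixed parameters below.

Let $h_k$ be the orthonormal Hermite polynomials. Let $H_k(x)$ be the symmetric tensor with $\ip{H_k(x)}{w^{\otimes k}}=\|w\|^kh_k(\ip{\unit(w)}{x})$. For tensors $T$ and $A$, $T(A)$ is the contraction of $A$ with the last modes of $T$.

\subsection{Assumptions on Target Function}

\begin{assumption}[Links]\label{as:link}
Each $f_m=\sum_{k=p}^q\alpha_{m,k}h_k$ has unit $L^2$ norm, and $\alpha_m:=\alpha_{m,p}$ satisfies $|\alpha_m|\ge c_0$. Here $3\le p\le q$, $c_0>0$ and $\varsigma\ge0$ are fixed. The learner knows $M,p,q$. The target accuracy satisfies $d^{-O(1)}\le\eps\le1$.
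\end{assumption}

Put $V=[v_1,\dots,v_M]$, $G=V^\top V$ and $\rho=\max_{m\ne l}|G_{ml}|$.

\begin{assumption}[Features]\label{as:feat}
One of the following holds.
\begin{itemize}
\item[(A)] \emph{Diverse:} $M\le\sqrt d$ and $M\rho\le\ell^{-4}$.
\item[(B)] \emph{Well-conditioned:} $\kappa^{-2}I\preceq G\preceq\kappa^2I$ for a fixed $\kappa\ge1$.
\item[(C)] \emph{Overcomplete:} $p\ge5$, the $v_m$ are independent and uniform on the sphere, and $d/2\le M\le d^\gamma$ for a fixed $\gamma<\lfloor(p-1)/2\rfloor$.
\end{itemize}
\end{assumption}

Condition (A) is the one used in the first-layer analysis of \cite{OSSW24}, with its polylogarithmic factor made explicit. Condition (B) contains (A) and all orthonormal families. With high probability it also contains random families with $M\le d/2$.

\section{Complexity of Gradient-based Training}\label{sec:gd}

\paragraph{Neural network architecture.}
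The first layer is trained with the homogeneous neuron $\phi(w,x)=\ip{H_p(x)}{w^{\otimes p}}$, which equals $h_p(\ip wx)$ on the sphere. On a batch of size $N$, the rescaled negative gradient of the correlation loss is
\[
g(w)=\frac{\sqrt M}{pN}\sum_{i=1}^Ny_i\nabla_w\phi(w,x_i)=\hat T(w^{\otimes(p-1)}),\qquad
\hat T=\frac{\sqrt M}N\sum_{i=1}^Ny_iH_p(x_i).
\]
The mean of $\hat T$ is $T=\sum_m\alpha_mv_m^{\otimes p}$. The final network is $\hat f(x)=\sum_{m\le M}\sum_{k=p}^qa_{m,k}h_k(\ip{\hat v_m}{x})$.

\paragraph{Smoothing.}
For $\xi\sim\mathcal N(0,I_d)$, the smoothed gradient is
\[
g_\lambda(w)=\E_\xi\, g(w+\lambda\xi)=\sum_{j}c_j\lambda^{2j}\,\hat T\big(I^{\otimes j}\otimes w^{\otimes(p-1-2j)}\big),\qquad c_j>0 .
\]
We use its leading term as $\lambda\to\infty$, up to a positive factor.
\begin{itemize}
\item For even $p$ this term is $\hat Sw$, where $\hat S=\hat T(I^{\otimes(p/2-1)})$. Set $\iota=1$.
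\item For odd $p$ it is the constant vector $u=\hat T(I^{\otimes(p-1)/2})$. On a second batch, a mirrored pair of neurons at $u\pm w$ has gradient $g_\lambda(u+w)-g_\lambda(u-w)$. Its leading term is $\hat Sw$, where $\hat S=\hat T(I^{\otimes(p-3)/2}\otimes u)$. Set $\iota=2$.
\end{itemize}
No tensor has to be stored. Expanding $H_p$ over partial matchings expresses each of these gradients through inner products, at cost $O(d)$ per sample and neuron.

\paragraph{Algorithm 1.}
Phase I keeps $\hat S$ fixed. Every later step draws a fresh batch, shared by all neurons.
\begin{enumerate}
\item[I.] \emph{Smoothed steps.} Start from a standard Gaussian $Q\in\R^{d\times M}$. Repeat $K$ times: replace $Q$ by $\hat SQ$ and orthonormalize its columns. Set $P=Q(Q^\top\hat S^2Q)^{-1/(2\iota(p-2))}$.
\item[II.] \emph{Localization.} Initialize $z_j=P\xi_j$ for $j\le J$, with independent $\xi_j\sim\mathcal N(0,I_M)$. Repeat $K$ times: $z_j\leftarrow\unit(g(z_j))$. Set $L=I_d$.
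\item[III.] \emph{Pruning and refinement.} Give $z_j$ the score $|\ip{Lz_j}{g(Lz_j)}|$. Repeat $M$ times: select the remaining $z_j$ of highest score, and remove all $z_i$ with $|\ip{z_i}{z_j}|\ge\ell^{-1/4}$. Let the columns $w_m$ of $W$ be the selected $Lz_j$. For $t=1,\dots,2K$, set $\hat v_m\leftarrow\unit(g(w_m))$ for all $m$, and then
\[
W\leftarrow LL^\top\hat V\quad(t<K),\qquad W\leftarrow\hat V(\hat V^\top\hat V)^{-1}\quad(t\ge K).
\]
\item[IV.] \emph{Second layer.} From $a=0$, take $K^2$ minibatch gradient steps of size $1/\ell$ on $\frac12(y-\hat f(x))^2$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:link} and \ref{as:feat}(A) hold, and take $N=\lceil\ell^C(Md^{p/2}+Md\eps^{-2})\rceil$ for a large constant $C$. Algorithm 1 uses $\tilde O(M)$ neurons and
\[
n=\tilde O\big(Md^{p/2}+Md\eps^{-2}\big)
\]
samples. With probability $1-o(1)$ it outputs $\hat f$ with $\|\hat f-f_*\|_{L^2}\le\eps$. Moreover, $\|\hat v_m-v_m\|\le\eps$ for all $m$, up to signs and order.
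\end{theorem}

\begin{itemize}
\item \textbf{Comparison with \cite{OSSW24}.} The leading term improves by $d^{p/2-1}$, the term $M^{5/2}\eps^{-3}$ disappears, and the error is measured in $L^2$. The width no longer involves $C_p$ or $\eps$.
\item \textbf{Optimality.} Labels enter only through correlations, so the relevant benchmark for the first term is the CSQ bound. Proposition~\ref{prop:minimax} handles the second term.
\item \textbf{Scope.} The gain comes from changing the optimizer, as it does for $M=1$. We use large batches, smoothing, preconditioning and polynomial activations. We make no claim about plain SGD or ReLU students.
\end{itemize}

\subsection{Outline of Theoretical Analysis}

The noise level of a batch is $\tau=\tilde\Theta(\sqrt{M/N})$, defined in Lemma~\ref{lem:noise}. Our choice of $N$ gives
\begin{equation}\label{eq:tau}
\tau d^{p/4}\le\eta,\qquad \tau\sqrt d\le\eta\eps .
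\end{equation}

\subsubsection{Training of the first layer}

Smoothing reveals the span of the features, but it cannot separate tasks of equal strength. A random vector in that span has overlap about $M^{-1/2}\ge d^{-1/4}$ with each feature. From this overlap, unsmoothed steps overcome the noise. The preconditioner $P$ makes all tasks about equally likely to attract a given neuron, which is why $\tilde O(M)$ neurons suffice.

\begin{definition}[Warm start]
A warm start consists of $L\in\R^{d\times k}$ and unit vectors $z_1,\dots,z_J\in\R^k$ with the following properties, where $u_m=\unit(L^\top v_m)$ and $U=[u_1,\dots,u_M]$.
\begin{itemize}
\item $\|L\|\lesssim1$ and $\|L^\top v_m\|\gtrsim1$ for all $m$.
\item Each $u_m$ is within $O(1/\ell)$ of some $\pm z_j$.
\item Under (A) or (B), $U^\top U=I+O(1/\ell)$. Under (C), $L=I_d$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:search}
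Under (A), Phases I and II produce a warm start with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Assume (B), a warm start, and $\tau\sqrt d\le\eta$. Then w.o.p.\ Phase III returns $\hat V=V+O(\tau\sqrt d)$, up to the signs and order of the columns.
\end{lemma}

The last $K$ steps evaluate the gradient at the dual basis of $\hat V$. This cancels the interference between tasks, which would otherwise leave an error that does not decrease with $N$.

\subsubsection{Training of the second layer}

\begin{lemma}\label{lem:second}
Let $\tau\sqrt d\le\eta$. Assume the conclusion of Lemma~\ref{lem:refine} under (B), or that of Lemma~\ref{lem:back} under (C). Then w.o.p.\ Phase IV returns $\hat f$ with $\|\hat f-f_*\|_{L^2}\lesssim\tau\sqrt d$.
\end{lemma}

These three lemmas and \eqref{eq:tau} prove Theorem~\ref{thm:main}.

\section{Beyond Nearly Orthogonal Features}\label{sec:gen}

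When $M\gg\sqrt d$, the overlap $M^{-1/2}$ is too small for the preceding argument. When $M=d$, the span carries no information at all. We therefore replace Phases I and II by a spectral iteration on matrices.

Under (B), let $r=1$ and $\Pi=I$. Under (C), let $r=\lfloor(p-1)/2\rfloor$, and let $\Pi$ be the projector of $(\R^d)^{\otimes r}$ onto traceless symmetric tensors, scaled so that $\Pi v^{\otimes r}$ is a unit vector whenever $v$ is. Put $s=p-2r\ge1$. For $\bi\in[d]^s$, let $\hat T_\bi$ be the corresponding $d^r\times d^r$ slice of $\hat T$. Define
\[
\hat\cB_L(X)=\sum_{\bi}(L^\top\Pi\hat T_\bi\Pi L)\,X\,(L^\top\Pi\hat T'_\bi\Pi L),
\]
where $\hat T$ and $\hat T'$ come from two fresh batches at each call. Write $\sym X=(X+X^\top)/2$.

\paragraph{Algorithm 2.}
\begin{enumerate}
\item Let $L=Q$ consist of the top $M$ eigenvectors of $\sym\hat\cB_I(I)$.
\item \emph{Scaling.} Repeat $K$ times: $L\leftarrow L\,(\sym\hat\cB_L(I))^{-1/4}$.
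\item \emph{Filtering.} Draw $J$ independent standard Gaussian $M\times M$ matrices. Apply $\hat\cB_L$ to each of them $K^2$ times, sharing the batches. Let $z_j$ be the top left singular vector of the $j$-th result.
\item Under (C), reshape $L(L^\top L)^{-1}z_j$ into a $d\times d^{r-1}$ matrix and replace $z_j$ by its top left singular vector. Then reset $L=I_d$.
\item Run Phases III and IV. Under (C), replace the last $K$ steps of Phase III by the following residual steps, starting from $\hat\alpha=0$ and updating all $m$ simultaneously:
\begin{equation}\label{eq:back}
n_m=g(\hat v_m)-\sum_{l\ne m}\hat\alpha_l\ip{\hat v_l}{\hat v_m}^{p-1}\hat v_l,\qquad
\hat\alpha_m\leftarrow\ip{\hat v_m}{n_m},\qquad \hat v_m\leftarrow\unit(\hat\alpha_mn_m),
\end{equation}
where the last update uses the new $\hat\alpha_m$.
\end{enumerate}

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{as:link} holds, together with (B) or (C). With $N$ as in Theorem~\ref{thm:main}, Algorithm 2 runs in polynomial time and uses $\tilde O(Md^{p/2}+Md\eps^{-2})$ samples. With probability $1-o(1)$, its output satisfies both error bounds of Theorem~\ref{thm:main}.
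\end{theorem}

\subsection{Outline of Theoretical Analysis}

Scaling makes the features orthonormal and their strengths equal. After scaling, the mean of $\hat\cB_L$ essentially fixes each diagonal entry of $X$ and shrinks every other entry. Filtering therefore turns a Gaussian matrix into a Gaussian combination of the $M$ rank-one components, and its top singular vector is close to a nearly uniformly chosen feature. The use of two independent batches makes the product of their errors centered, which is what permits $N\approx Md^{p/2}$.

\begin{proposition}\label{prop:spec}
Under (B) or (C), if $\tau d^{p/4}\le\eta$, then Steps 1--4 produce a warm start with probability $1-o(1)$.
\end{proposition}

\begin{lemma}\label{lem:back}
Assume (C), the event of Lemma~\ref{lem:random}, a warm start, and \eqref{eq:tau}. Then w.o.p.\ the modified Phase III gives $\max_m\|\hat v_m-v_m\|\lesssim\tau\sqrt d$, up to signs and order.
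\end{lemma}

Together with Lemmas~\ref{lem:refine} and \ref{lem:second}, these prove Theorem~\ref{thm:gen}.

\section{Statistical Queries and Lower Bounds}\label{sec:sq}

\subsection{Label Transformation}

In this section the features are orthonormal, and all links equal a fixed $f$ satisfying Assumption~\ref{as:link}. For $z\sim\mathcal N(0,1)$ and $k\geq1$, define
\[
\beta_k=\min\{j\ge1:\E[f(z)^jh_k(z)]\ne0\},\qquad n_*=\min_{2\le k\le p}M^{\beta_k}d^{k/2},
\]
where terms with $\beta_k=\infty$ are omitted. Since $\beta_p=1$, we have $n_*\le Md^{p/2}$.

\begin{theorem}\label{thm:label}
Assume $\beta_2\le\beta_1$, and let $k$ attain the minimum in $n_*$. Given $k$ and $\beta_k$, a polynomial-time algorithm achieves the guarantees of Theorem~\ref{thm:main} for every $M\le d$, using
\[
\tilde O\big(n_*+\mathbf 1\{k=2\}\,M^{1+p/2}+Md\eps^{-2}\big)\quad\text{samples.}
\]
\end{theorem}

The hypothesis holds for every even link, and whenever $\beta_2=2$. The latter case includes $f=h_p$, because $\E[h_p^2h_2]=\sqrt2\,p$. For this link the bound is at most $\tilde O(M^2d+M^{1+p/2}+Md\eps^{-2})$, which is linear in $d$.

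\subsection{Lower Bounds}

An SQ oracle with tolerance $\tau_0$ answers a query $\psi(x,y)\in[-1,1]$ with a value within $\tau_0$ of $\E\psi$.

\begin{theorem}\label{thm:sq}
Let $f$ be even, $\varsigma>0$, and $d^{\gamma}\le M\le d/2$ for a fixed $\gamma>0$. Consider an algorithm that makes $\mathrm{poly}(d)$ queries with $\tau_0^{-2}\le n_*/\ell^{p+3}$. There are orthonormal features and a valid oracle for which its output has $\|\hat f-f_*\|_{L^2}>\frac12M^{-1/2}$ with probability $1-o(1)$.
\end{theorem}

The accuracy $\eps=\frac12M^{-1/2}$ asks the learner to find every task; it has the same order as in part (a) of the CSQ theorem of \cite{OSSW24}. For even $f$ we have $n_*\ge M^2d$, so the term $Md\eps^{-2}$ is then $O(n_*)$. With the tolerance read as $n^{-1/2}$, Theorems~\ref{thm:label} and \ref{thm:sq} thus agree up to logarithms whenever $k>2$ or $M^{1+p/2}\le n_*$. For example, they agree for $p=4$ throughout the range of Theorem~\ref{thm:sq}, and for $p=6$ when $M\le\sqrt d$.

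\begin{proposition}\label{prop:minimax}
Let $f=h_p$, $\varsigma>0$, $M\le d/4$ and $\eps\le1/6$. Any estimator that reaches $L^2$ error $\eps$ with probability $2/3$ for all orthonormal features needs $\Omega(\varsigma^2Md\eps^{-2})$ samples.
\end{proposition}

\section{Conclusion and Future Directions}

The rate $Md^{p/2}$ is attained by gradient-based training for diverse features, and by a spectral start for much larger families. Powers of the label can improve on it. Several problems remain. For random features, we do not cover $\lfloor(p-1)/2\rfloor\le\gamma<p/2$, where $Md^{p/2}$ is still below $d^p$. We do not know the sharp cost of separating the tasks once their span is known, which we bound by $M^{1+p/2}$. Our SQ bound also does not cover constant error or links that are not even.

\appendix
\section{Preliminaries}

Each concentration bound below is applied conditionally on the past, and only polynomially many times. We take union bounds without further mention. Replacing $(v_m,f_m)$ by $(-v_m,f_m(-\,\cdot))$ does not change the model, so we choose signs freely.

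\subsection{Hermite Polynomials and Matrix Inequalities}

For every tensor $A$ we have $\E\ip{H_k(x)}{A}^2\le\|A\|_F^2$, with equality if $A$ is symmetric. Different degrees are orthogonal. By Gaussian hypercontractivity, a polynomial $F$ of bounded degree in Gaussian variables satisfies $\|F\|_{L^t}\le t^{O(1)}\|F\|_{L^1}$ for $t\ge2$.

We use the following facts \cite{Bha07}.
\begin{itemize}
\item If $\Sigma\succeq0$ has unit diagonal, then $\cC(X)=\Sigma\circ X$ preserves the semidefinite order, fixes diagonal matrices, and does not increase the operator or Frobenius norm. In particular, the spectrum of $\Sigma\circ X$ lies between the extreme eigenvalues of a symmetric $X$.
\item The geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ of positive definite matrices is monotone in both arguments. For invertible $Z$, $(ZAZ^\top)\#(ZBZ^\top)=Z(A\#B)Z^\top$.
\item Fixed powers $A\mapsto A^\theta$ are Lipschitz in operator norm on symmetric matrices with spectrum in a fixed compact interval of $(0,\infty)$.
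\end{itemize}
Let $\col(A)$ be the largest column norm of $A$. Cauchy--Schwarz gives $|\sum a_iA_{ij}B_{ij}b_j|^2\le\sum A_{ij}^2b_j^2\cdot\sum a_i^2B_{ij}^2$, and hence
\begin{equation}\label{eq:had}
\|A\circ B\|\le\col(A)\,\|B\| .
\end{equation}

Finally, $\|f_*\|_{L^2}^2\le\max_{p\le k\le q}\|G^{\circ k}\|\lesssim1$. Under (A) and (B) this follows from the first fact. Under (C) it follows from Lemma~\ref{lem:random} and Gershgorin's theorem.

\subsection{Minibatch Noise}

For a linear map $\Phi$ into $k_1\times k_2$ matrices and a standard Gaussian vector $\Gamma$, set
\[
\sigma(\Phi)^2=\max\big\{\|\E\,\Phi(\Gamma)\Phi(\Gamma)^\top\|,\ \|\E\,\Phi(\Gamma)^\top\Phi(\Gamma)\|\big\}.
\]

\begin{lemma}\label{lem:noise}
Let a scalar $\tilde y$ and the entries of a vector $\Psi$ be polynomials of bounded degree in a Gaussian vector, with $\E\tilde y^2\le\Lambda$ and $\|\E\Psi\Psi^\top\|\lesssim1$. Let $\mathcal E$ be the average of $N$ independent copies of $\tilde y\Psi-\E[\tilde y\Psi]$. Suppose $k_1,k_2,N\le\mathrm{poly}(d)$ and $\min(k_1,k_2)\le N$. Then for fixed $\Phi$, w.o.p.,
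\[
\|\Phi(\mathcal E)\|\le\tau\,\sigma(\Phi),\qquad\text{where }\tau=\ell^{C_0}\sqrt{\Lambda/N}
\]
and $C_0$ depends only on the degrees.
\end{lemma}

\begin{proof}
Write $Z=\Phi(\tilde y\Psi)$ and $\sigma=\sigma(\Phi)$. By Cauchy--Schwarz and hypercontractivity, $\E[\tilde y^2\ip{c}{\Psi}^2]\lesssim\Lambda\|c\|^2$ for every $c$. Applying this to the coordinates of $Z^\top a$ and $Za$ for unit vectors $a$ gives
\[
\|\E ZZ^\top\|,\ \|\E Z^\top Z\|\lesssim\Lambda\sigma^2,\qquad\text{and so}\qquad \E\|Z\|_F^2\lesssim\Lambda\sigma^2\min(k_1,k_2)\le\Lambda\sigma^2N .
\]
Since $\|Z\|_F^2$ is a polynomial of bounded degree, $\|Z\|_F\le R:=\ell^{O(1)}\sigma\sqrt{\Lambda N}$ except with probability $e^{-\ell^2}$. Set $Z$ to zero on the exceptional event. W.o.p.\ this changes none of the $N$ copies. By Cauchy--Schwarz, it moves the mean by at most $\sigma\sqrt{\Lambda/N}$.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tro12} concerns a sum of independent centered matrices of norm at most $R'$, with both variance matrices of the sum bounded by $v$. It bounds the probability that the norm of the sum exceeds $t$ by $(k_1+k_2)\exp(-t^2/(2v+2R't/3))$. With $R'=2R$ and $v\lesssim N\Lambda\sigma^2$, the average deviates by $O(\ell\sigma\sqrt{\Lambda/N}+\ell^2R/N)$ w.o.p.
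\end{proof}

Unless stated otherwise, we take $\tilde y=\sqrt My$, $\Psi=H_p(x)$ and $\Lambda\asymp M$ with $\Lambda\ge M$, so that $\mathcal E=\hat T-T$. For a fixed tensor $A$, the lemma gives
\begin{equation}\label{eq:contract}
\|\mathcal E(A)\|\le\begin{cases}\tau\|A\|_F&\text{if $\mathcal E(A)$ is a scalar},\\ \tau\sqrt d\,\|A\|_F&\text{if $\mathcal E(A)$ is a vector or a matrix}.\end{cases}
\end{equation}

\subsection{Random Initialization}

Say that $m$ \emph{wins} in $\xi\in\R^M$ if $|\xi_m|\ge\max_{l\ne m}|\xi_l|+\ell^{-2}$, where an empty maximum is $0$.

\begin{lemma}\label{lem:gap}
Among $J$ independent standard Gaussian vectors in $\R^M$, w.o.p.\ every $m$ wins at least once.
\end{lemma}

\begin{proof}
Condition on $t=\max_{l\ne m}|\xi_l|$. On $[0,\ell]$, a shift by $\ell^{-2}$ reduces the Gaussian density by a factor no smaller than $e^{-2/\ell}$. Hence $\mathbb P(|\xi_m|\ge t+\ell^{-2})\ge e^{-2/\ell}\,\mathbb P(t\le|\xi_m|\le\ell)$. Averaging over $t$, the index $m$ wins with probability at least $e^{-2/\ell}(1/M-d^{-\omega(1)})\ge1/(2M)$. It never wins with probability at most $e^{-K/2}$.
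\end{proof}

\subsection{Random Overcomplete Features}

Write $b_m=\Pi v_m^{\otimes r}$, $B=[b_1,\dots,b_M]$ and $\bar\rho=\ell/\sqrt d$. Under (C), $M\bar\rho^{p-1}\le M\bar\rho^{2r}=d^{-\Omega(1)}$.

\begin{lemma}\label{lem:random}
Under (C), the following hold with probability $1-o(1)$:
\[
\rho\le\bar\rho,\quad \|V\|\lesssim\sqrt{M/d},\quad \|b_m-v_m^{\otimes r}\|\lesssim d^{-1/2},\quad \|B^\top B-I\|\le\eta,
\]
and $\sum_m|\ip{v_m}{z}|^{p-1}\le1+O(1/\ell)$ for every unit vector $z$.
\end{lemma}

\begin{proof}
The first two bounds are standard for independent uniform vectors, and the first holds w.o.p. For unit vectors, the addition theorem for spherical harmonics gives $\ip{\Pi v^{\otimes r}}{\Pi z^{\otimes r}}=\mathsf Q(\ip vz)$. Here $\mathsf Q(t)=\sum_{j\le r/2}q_jt^{r-2j}$ is the Gegenbauer polynomial with $\mathsf Q(1)=1$, for which $q_0=1+O(1/d)$ and $q_j=O(d^{-j})$. The harmonic projection of $\ip vz^r$ is $\mathsf Q(\ip vz)/q_0$ on the sphere. Thus $\ip{b_m}{v_m^{\otimes r}}=q_0^{-1/2}$, which proves the third bound.

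The traceless symmetric tensors form an irreducible representation of the orthogonal group, of dimension $\asymp d^r\gg M$. So $b_m$ is isotropic in that space up to scale. For independent unit columns with this property, \cite[Theorem 5.62]{Ver12} states that
\[
\E\|B^\top B-I\|\lesssim\Big(\log M\cdot\E\max_m\sum_{l\ne m}\ip{b_m}{b_l}^2\Big)^{1/2}.
\]
The expectation on the right is $O(M\bar\rho^{2r})$, so Markov's inequality gives the fourth bound.

By considering $t^2\ge\ell/d$ and $t^2<\ell/d$ separately, we get $|\mathsf Q(t)-t^r|\lesssim|t|^r/\ell+(\ell/d)^{r/2}$. With $t_m=\ip{v_m}{z}$, it follows that
\[
(1-O(1/\ell))\Big(\sum_mt_m^{2r}\Big)^{1/2}\le\|B^\top\Pi z^{\otimes r}\|+O\big(\sqrt M(\ell/d)^{r/2}\big)\le1+O(\eta).
\]
Since $p-1\ge2r$, the last claim follows.
\end{proof}

Under (C), we condition on this event from now on.

\section{Proof of Gradient-based Training}

\subsection{Phases I and II: Proof of Lemma~\ref{lem:search}}

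Let $\delta=\ell^{-4}$ and $\bar V=VG^{-1/2}$. By Gershgorin's theorem $G=I+O(\delta)$. Hence $\bar V$ has orthonormal columns and $\bar V=V+O(\delta)$.

\paragraph{The smoothed gradient.}
We claim that w.o.p.
\begin{equation}\label{eq:S}
\hat S=\bar V\diag(\alpha_m^\iota)\bar V^\top+O(\delta).
\end{equation}
For even $p$, the mean of $\hat S$ is $V\diag(\alpha)V^\top$. By \eqref{eq:contract}, the error is at most $\tau\sqrt d\,d^{(p-2)/4}\le\eta$.

For odd $p$, the mean of $u$ is $V\alpha$. By \eqref{eq:contract} and $M\le\sqrt d$,
\[
\|u\|\lesssim\sqrt M+\tau d^{(p+1)/4}\lesssim d^{1/4},\qquad |\ip{v_m}{u}-\alpha_m|\le M\rho+\tau d^{(p-1)/4}\lesssim\delta .
\]
Given $u$, the mean of $\hat S$ is $V\diag(\alpha_m\ip{v_m}{u})V^\top$, and the error is at most $\tau\sqrt d\,d^{(p-3)/4}\|u\|\lesssim\eta$. This proves \eqref{eq:S}.

\paragraph{The preconditioner.}
By \eqref{eq:S}, $\hat S$ has $M$ eigenvalues of absolute value $\gtrsim1$, and the others are $O(\delta)$. Each step of Phase I multiplies the tangent of the largest angle between $Q$ and the leading eigenspace by $O(\delta)$. The initial tangent is at most $d^3$ with probability $1-o(1)$, since a square Gaussian matrix of order $M$ has least singular value at least $d^{-2}$ with that probability.

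By the Davis--Kahan theorem, the final iterate is $Q=\bar VR+O(\delta)$ for an orthogonal matrix $R$. Then $Q^\top\hat S^2Q=R^\top\diag(|\alpha_m|^{2\iota})R+O(\delta)$. With $c_m=|\alpha_m|^{1/(p-2)}$, we obtain
\[
P=\bar V\diag(c_m^{-1})R+O(\delta),\qquad \diag(c_m)V^\top P=R+O(\delta).
\]

\paragraph{Localization.}
Fix $m$. For a neuron $w$ define
\[
t_l=c_l\ip{v_l}{w},\qquad \theta=\max_{l\ne m}|t_l|/|t_m|,\qquad \psi=\|w\|/|t_m| .
\]
By Lemma~\ref{lem:gap}, $m$ wins in $R\xi_j$ for some $j$; we follow this neuron. Initially $t-R\xi_j$ is a Gaussian vector whose entries have standard deviation $O(\delta)$. So w.o.p.\ $\|t-R\xi_j\|_\infty\lesssim\ell^{-3}$ and $\|R\xi_j\|_\infty\le\ell$. Also $\|w\|\lesssim\|\xi_j\|\le\sqrt M|(R\xi_j)_m|$. Therefore
\begin{equation}\label{eq:inv}
\theta\le1-\ell^{-3}/4,\qquad\psi\le C_*\sqrt M,
\end{equation}
where $C_*$ is any sufficiently large constant.

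Suppose \eqref{eq:inv} holds, and rescale $w$ so that $|t_m|=1$. Then
\[
g(w)=\sum_l\sgn(\alpha_l)c_l^{-1}t_l^{p-1}v_l+\zeta,\qquad\zeta=\mathcal E(w^{\otimes(p-1)}).
\]
Since $\psi\le C_*d^{1/4}$, \eqref{eq:contract} and \eqref{eq:tau} give
\[
\|\zeta\|\le\tau\sqrt d\,\psi^{p-1}\le\delta\psi,\qquad|\ip{v_l}{\zeta}|\le\tau\psi^{p-1}\le\delta .
\]
As $M\rho\le\delta$, the coordinates of $g(w)$ are $t_l^+=\pm t_l^{p-1}+O(\delta)$. As $\|t\|\lesssim\min(\sqrt M,\psi)$, we also have
\begin{equation}\label{eq:rest}
\|g(w)\mp c_m^{-1}v_m\|\lesssim\theta\min(\sqrt M,\psi)+\delta\psi .
\end{equation}
Consequently
\[
\theta^+\le\theta^2+O(\delta),\qquad\psi^+\lesssim1+\theta\min(\sqrt M,\psi)+\delta\psi,
\]
with constants that do not depend on $C_*$. These bounds preserve \eqref{eq:inv}.

While $\theta\ge1/2$, the gap $1-\theta$ grows by a factor of at least $5/4$ per step, because $\delta\ll\ell^{-3}$. Afterwards $\theta^+\le\theta/2+O(\delta)$. Thus $\theta\lesssim\delta$ after $O(\log\ell)$ steps. From then on $\psi^+\lesssim1+\delta\psi$, so $\psi\lesssim1$ after $O(\ell)$ further steps. Now \eqref{eq:rest} shows that the neuron stays within $O(\delta)$ of $\pm v_m$. With $L=I$, this is a warm start.\qed

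\subsection{Phase III: Proof of Lemma~\ref{lem:refine}}\label{app:prune}

\paragraph{Pruning.}
This step also applies under (C). In all cases a warm start satisfies $|\ip{u_m}{u_l}|\lesssim1/\ell$ for $m\ne l$, and
\begin{equation}\label{eq:frame}
\sum_m|\ip{u_m}{z}|^{p-1}\le1+O(1/\ell)\quad\text{for all unit }z .
\end{equation}
Let $\bar\alpha_m=|\alpha_m|\|L^\top v_m\|^p\asymp1$. By \eqref{eq:contract}, the score of a candidate $z$ is $|\sum_m\sgn(\alpha_m)\bar\alpha_m\ip{u_m}{z}^p|+O(1/\ell)$.

We show by induction that the selected vectors lie within $O(\ell^{-1/2})$ of $\pm u_m$ for distinct indices $m$. Let $F$ be the set of indices found so far. For $m\notin F$, the candidate near $\pm u_m$ has overlap $O(\ell^{-1/2})$ with every selected vector, so it has not been removed. By \eqref{eq:frame}, its score is at least $\bar\alpha_m-O(1/\ell)$.

Let $z$ be the next selection, $a=\max_{m\notin F}\bar\alpha_m$ and $\mu=\max_{m\notin F}|\ip{u_m}{z}|$. Since $z$ was not removed, $|\ip{u_l}{z}|\le2\ell^{-1/4}$ for $l\in F$. Bounding its score by \eqref{eq:frame} gives
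\[
a-O(1/\ell)\le\max\{O(\ell^{-1/4}),\,a\mu\}\,(1+O(1/\ell)).
\]
Hence $\mu\ge1-O(1/\ell)$, with a constant independent of $F$. This completes the induction. We order the selected vectors accordingly.

\paragraph{One refinement step.}
Say that $\hat V$ has \emph{error} $\Xi$ if $\hat v_m=\pm\unit(v_m+\Xi_m)$ for all $m$. Since $g$ is homogeneous, we may rescale the columns of $W$ freely. Suppose $\col(W)\lesssim1$ and $V^\top W=D+\Delta$, where $D$ is diagonal with $|D_{mm}|\asymp1$, and $\Delta$ has zero diagonal and $\col(\Delta)\le1$. The matrix of gradients is
\[
V\diag(\alpha)\big(D^{p-1}+\Delta^{\circ(p-1)}\big)+\big[\mathcal E(w_m^{\otimes(p-1)})\big]_{m\le M}.
\]
Each column of the noise has norm $O(\tau\sqrt d)$. To bound its operator norm, let $\mathsf K$ have columns $w_m^{\otimes(p-1)}$. Then $\|\mathsf K\|^2=\|(W^\top W)^{\circ(p-1)}\|\lesssim\|W\|^2$. The linear map that produces the noise has $\sigma^2=\max(\|\mathsf K\|_F^2,d\|\mathsf K\|^2)\lesssim d\|W\|^2$. By Lemma~\ref{lem:noise} and \eqref{eq:had}, the new $\hat V$ has an error $\Xi^+$ with
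\begin{equation}\label{eq:step}
\col(\Xi^+)\lesssim\col(\Delta)^2+\tau\sqrt d,\qquad\|\Xi^+\|\lesssim\col(\Delta)\|\Delta\|+\tau\sqrt d\,\|W\| .
\end{equation}

\paragraph{Convergence.}
In the first step $\col(\Delta)\lesssim\ell^{-1/2}$. Hence the resulting error has $\col(\Xi)\le\ell^{-1/2}$ and $\|\Xi\|\le\sqrt M$.

In steps $2,\dots,K$ we may take $W=LL^\top(V+\Xi)$. The matrix $V^\top LL^\top V$ is within $O(1/\ell)$ of a diagonal matrix with entries $\asymp1$. Therefore
\[
\col(\Delta)\lesssim\ell^{-1}+\col(\Xi),\qquad\|\Delta\|\lesssim\ell^{-1}+\|\Xi\|,\qquad\|W\|\lesssim1+\|\Xi\| .
\]
By \eqref{eq:step}, the bound $\col(\Xi)\le\ell^{-1/2}$ persists, and $\|\Xi^+\|\le\frac12\|\Xi\|+O(1/\ell)$. So $\|\Xi\|\lesssim1/\ell$ after step $K$.

In the remaining steps we may take $W=\tilde V(\tilde V^\top\tilde V)^{-1}$ with $\tilde V=V+\Xi$. Then $\|W\|\lesssim1$ and $V^\top W=I-\Xi^\top W$. Now \eqref{eq:step} gives $\|\Xi^+\|\lesssim\|\Xi\|^2+\tau\sqrt d$. After $K$ such steps $\|\Xi\|\lesssim\tau\sqrt d$, since $\tau\ge d^{-O(1)}$. Normalizing the columns changes $\tilde V$ by $O(\|\Xi\|)$.\qed

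\subsection{Phase IV: Proof of Lemma~\ref{lem:second}}

Let $\hat G=\hat V^\top\hat V$. For $p\le k\le q$ and $0\le i<k$, the matrices $\hat G^{\circ k}$ and $G^{\circ i}\circ\hat G^{\circ(k-1-i)}$ have all eigenvalues $\asymp1$. Under (B) this holds because $G$ and $\hat G$ are well-conditioned. Under (C) the off-diagonal entries are $O(\bar\rho^{p-1})=o(1/M)$, and Gershgorin's theorem applies.

\paragraph{Approximation.}
Use the identity $v^{\otimes k}-\hat v^{\otimes k}=\sum_{i<k}v^{\otimes i}\otimes(v-\hat v)\otimes\hat v^{\otimes(k-1-i)}$. Multiply by $\alpha_{m,k}$ and sum over $m$. After a permutation of modes, the $i$-th term is the matrix $(V-\hat V)\diag(\alpha_{m,k})\mathsf K_i^\top$, where $\mathsf K_i^\top\mathsf K_i=G^{\circ i}\circ\hat G^{\circ(k-1-i)}$. Its Frobenius norm is $O(\|V-\hat V\|_F)=O(\sqrt M\tau\sqrt d)$. Thus the coefficients $a_{m,k}=\alpha_{m,k}/\sqrt M$ achieve $L^2$ error $O(\tau\sqrt d)$. The population least-squares solution $a^*$ does at least as well.

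\paragraph{Optimization.}
The feature vector $\Psi=(h_k(\ip{\hat v_m}{x}))_{m,k}$ has a block diagonal Gram matrix with blocks $\hat G^{\circ k}$. In particular $\|a^*\|\lesssim1$. Apply Lemma~\ref{lem:noise} with $\tilde y=y-\ip a\Psi$ and $\Phi$ the identity, for which $\sigma\lesssim\sqrt M$. The gradient noise is then $O(\tau(1+\|a-a^*\|))$. Hence
\[
\|a^+-a^*\|\le(1-c/\ell)\|a-a^*\|+O(\tau/\ell)
\]
for a constant $c>0$. After $K^2$ steps, $\|a-a^*\|\lesssim\tau$.\qed

\section{Proof for General Features}

\subsection{Proof of Proposition~\ref{prop:spec}}

Under (B), $b_m=v_m$ and $B=V$. In both cases $B$ has singular values $\asymp1$. Define
\[
\bar B=B\diag(|\alpha_m|^{1/2}),\qquad Z=\bar B^\top L,\qquad\Sigma_{ml}=\sgn(\alpha_m\alpha_l)G_{ml}^s,\qquad\cC(X)=\Sigma\circ X .
\]
The mean of $L^\top\Pi\hat T_\bi\Pi L$ is $A_\bi=Z^\top\diag\big(\sgn(\alpha_m)(v_m^{\otimes s})_\bi\big)Z$. So the mean of $\hat\cB_L$ is
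\[
\cB_L(X)=Z^\top\cC(ZXZ^\top)Z .
\]
The matrix $\Sigma$ has unit diagonal and satisfies $\Sigma\succeq\lambda I$, with $\lambda=\kappa^{-2}$ under (B) and $\lambda=0$ under (C). In both cases its off-diagonal entries are at most $1-c$ in absolute value, for a constant $c>0$.

\paragraph{Noise of one call.}
Let $L\in\R^{d^r\times k}$, with $k\le d^r$ and $\|L\|\lesssim1$, and $X$ be independent of the two batches. We claim that w.o.p.
\begin{equation}\label{eq:call}
\|\hat\cB_L(X)-\cB_L(X)\|\lesssim\eta\|X\|,\qquad\text{and, if }k=M,\quad\|\hat\cB_L-\cB_L\|_{F\to F}\lesssim\eta .
\end{equation}
Write the two empirical slices as $\hat A_\bi=A_\bi+E_\bi$ and $A_\bi+E_\bi'$. The difference in \eqref{eq:call} is
\begin{equation}\label{eq:split}
\sum_\bi\hat A_\bi XE'_\bi+\sum_\bi E_\bi XA_\bi .
\end{equation}
To compute $\sigma$, we replace the noise slices by $F_\bi=\tilde L^\top\Gamma_\bi\tilde L$, where $\tilde L=\Pi L$ and the $\Gamma_\bi$ are independent standard Gaussian matrices. For symmetric $Y$,
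\[
\E F_\bi YF_\bi^\top=\E F_\bi^\top YF_\bi=\operatorname{tr}(\tilde LY\tilde L^\top)\,\tilde L^\top\tilde L,
\]
and this has norm $O(d^r\|Y\|)$. For fixed symmetric matrices $C_\bi$ with $\|\sum C_\bi^2\|=a^2$, it follows that
\[
\sigma\Big(\sum C_\bi XF_\bi\Big)\lesssim a\,d^{r/2}\|X\|,\qquad
\sigma\Big(\sum C_\bi\otimes F_\bi\Big)\lesssim a\,d^{r/2},\qquad
\sigma\big([F_\bi]_\bi\big)\lesssim d^{(r+s)/2},
\]
where $[F_\bi]_\bi$ is the horizontal concatenation. The size condition of Lemma~\ref{lem:noise} holds, because $N\ge Md^{p/2}\ge\max(d^r,M^2)$.

We have $\|\sum A_\bi^2\|=\|\cB_L(I)\|\lesssim1$. The third estimate then gives $\|\sum\hat A_\bi^2\|^{1/2}\lesssim1+\tau d^{(r+s)/2}$. Apply the first estimate to the first sum in \eqref{eq:split}, conditionally on the first batch, and to the transpose of the second sum. The total is
\[
O\big(\tau d^{r/2}(1+\tau d^{(r+s)/2})\|X\|\big)=O\big((\tau d^{r/2}+\tau^2d^{p/2})\|X\|\big)=O(\eta\|X\|).
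\]
As a linear map of $X$, each sum in \eqref{eq:split} is a sum of Kronecker products. So the second estimate proves the $F\to F$ bound in the same way.

\paragraph{Scaling.}
The matrix $\cB_I(I)=\bar B\,\cC(\bar B^\top\bar B)\bar B^\top$ has the same range as $B$, and its nonzero eigenvalues are $\asymp1$. By \eqref{eq:call} and Davis--Kahan, $QQ^\top$ is within $O(\eta)$ of the projector onto that range. We track $Y=ZZ^\top$, which starts at $Y_0=\bar B^\top\bar B+O(\eta)$.

The columns of $L$ stay in the span of $Q$, and $\bar B^\top Q$ is well-conditioned. So as long as the spectrum of $Y$ lies in a fixed compact interval of $(0,\infty)$, the singular values of $L$ are $\asymp1$. In that case \eqref{eq:call} puts $\sym\hat\cB_L(I)$ within a factor $1\pm O(\eta)$ of $Z^\top\cC(Y)Z$ in the semidefinite order. By operator monotonicity of the square root, the next iterate $Y^+$ is within a factor $1\pm O(\eta)$ of
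\[
Z\big(Z^\top\cC(Y)Z\big)^{-1/2}Z^\top=Y\#\cC(Y)^{-1}.
\]

Let $\chi(Y)$ be the least $\chi\ge1$ such that $D\preceq Y\preceq\chi D$ for some positive diagonal $D$. Then $D\preceq\cC(Y)\preceq\chi D$, so
\begin{equation}\label{eq:sand}
\chi^{-1/2}I\preceq Y\#\cC(Y)^{-1}\preceq\chi^{1/2}I .
\end{equation}
To see that $\chi$ contracts, write $\cC(Y)=\lambda\diag(Y)+(\Sigma-\lambda I)\circ Y$, and put $D'=\lambda\diag(Y)+(1-\lambda)D\succeq D$. Since $\Sigma-\lambda I\succeq0$,
\[
D'\preceq\cC(Y)\preceq D'+(1-\lambda)(\chi-1)D\preceq\chi'D',\qquad\chi'=1+(1-\lambda)(\chi-1).
\]
Hence $Y\#\cC(Y)^{-1}$ lies between $\chi'^{-1/2}(DD'^{-1})^{1/2}$ and $\chi^{1/2}(DD'^{-1})^{1/2}$. Using $\sqrt{\chi\chi'}\le(\chi+\chi')/2$, we get
\[
\chi(Y^+)\le(1+O(\eta))\big(1+(1-\lambda/2)(\chi-1)\big).
\]
Under (B) we have $\chi(Y_0)\lesssim1$ and $\lambda\gtrsim1$. Under (C) we have $\chi(Y_0)=1+O(\eta)$. In both cases $\chi$ stays below $\chi(Y_0)+1$, and \eqref{eq:sand} keeps the spectrum in a fixed interval, as required. After $K-1$ steps $\chi=1+O(K\eta)$. One more application of \eqref{eq:sand} gives
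\begin{equation}\label{eq:white}
ZZ^\top=I+O(\ell^{-8}).
\end{equation}

\paragraph{Filtering.}
The law of the Gaussian initialization is invariant under orthogonal conjugation. By \eqref{eq:white}, we may therefore choose coordinates in $\R^M$ in which $Z=I+O(\ell^{-8})$. Then $L^\top b_m=|\alpha_m|^{-1/2}(e_m+O(\ell^{-8}))$. By \eqref{eq:call}, each call differs from $\cC$ by $O(\ell^{-8})$ in the $F\to F$ norm. On the current iterate $X$, it differs from $\cC(X)$ by $O(\ell^{-8}\|X\|)$ in operator norm.

Write the iterates as $X_t=\mathcal R_t(X_0)$, where the linear map $\mathcal R_t$ depends only on the data. For $t\le K^2$, telescoping gives $\|\mathcal R_t-\cC^t\|_{F\to F}\lesssim\ell^{-4}$. The map $\cC$ preserves diagonal entries. Conditionally on the data, $(X_t-X_0)_{mm}$ is therefore a centered Gaussian with standard deviation $O(\ell^{-4})$. Thus w.o.p.
\[
\diag(X_t)=\diag(X_0)+O(\ell^{-3})\qquad(t\le K^2).
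\]
Telescoping over $K$ steps in operator norm gives $X_{t+K}=\cC^K(X_t)+O(\ell^{-6}\|X_t\|)$. Also $\|\cC^K(X)-\diag(X)\|\le(1-c)^K\sqrt M\|X\|$. Combining the three estimates,
\[
X_{t+K}=\diag(X_0)+O(\ell^{-3})+O(\ell^{-6}\|X_t\|).
\]
W.o.p.\ $\|\diag(X_0)\|\le\ell$ and $\|X_0\|\le M\ell$. So $\|X_t\|\le2\ell$ after $K-1$ blocks of $K$ steps, and the final iterate is $\diag(X_0)+O(\ell^{-3})$.

By Lemma~\ref{lem:gap}, each $m$ wins in the diagonal of one of the $J$ initial matrices. For that matrix the top singular value of $\diag(X_0)$ has gap at least $\ell^{-2}$. Wedin's perturbation theorem then places $z_j$ within $O(1/\ell)$ of $\pm e_m$, and hence of $\pm\unit(L^\top b_m)$. Under (B), this and \eqref{eq:white} give a warm start.

Under (C), we use $L(L^\top L)^{-1}L^\top=QQ^\top$ and the bounds on the singular values of $L$. They show that $L(L^\top L)^{-1}z_j$ is within $O(1/\ell)$ of $\pm QQ^\top b_m/\|L^\top b_m\|$. Moreover, $QQ^\top b_m=v_m^{\otimes r}+O(\eta)$ by Lemma~\ref{lem:random}. So Step 4 returns a vector within $O(1/\ell)$ of $\pm v_m$.\qed

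\subsection{Proof of Lemma~\ref{lem:back}}

Let $\theta=M\bar\rho^{p-1}=d^{-\Omega(1)}$, and let $\delta=\max_m\|\hat v_m-v_m\|$ up to signs. By Appendix~\ref{app:prune}, pruning gives $\delta\lesssim\ell^{-1/2}$. Since $p\ge5$, \eqref{eq:tau} gives $\tau\sqrt d\le d^{-3/4}$. By Lemma~\ref{lem:random},
\begin{equation}\label{eq:comb}
\Big\|\sum_lc_lv_l\Big\|\lesssim\frac M{\sqrt d}\max_l|c_l|\qquad\text{for all }c\in\R^M .
\end{equation}

\paragraph{Plain steps.}
Write $\hat v_m=v_m+e$. The gradient $g(\hat v_m)$ is the sum of $\alpha_m\ip{v_m}{\hat v_m}^{p-1}v_m$, noise of norm at most $\tau\sqrt d$, and the interference $\sum_{l\ne m}\alpha_l\ip{v_l}{\hat v_m}^{p-1}v_l$. We split the interference in two.
\begin{itemize}
\item Indices with $|\ip{v_l}{e}|\le\bar\rho$ contribute $O(\theta/\sqrt d)$, by \eqref{eq:comb}.
\item The other indices contribute $O(\sum_l|\ip{v_l}{e}|^{p-1})=O(\delta^{p-1})$, by Lemma~\ref{lem:random}.
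\end{itemize}
Thus $\delta^+\lesssim\delta^2+\theta d^{-1/2}+d^{-3/4}$, and $\delta\le d^{-1/2}$ after $K$ steps.

\paragraph{Residual steps.}
Fix the signs, and let $\delta'=\max_m|\hat\alpha_m-\alpha_m|$. Suppose $\delta\le d^{-1/2}$ and $\delta'\le1$, as holds initially. For $l\ne m$, the overlaps $t_l=\ip{v_l}{\hat v_m}$ and $\hat t_l=\ip{\hat v_l}{\hat v_m}$ are at most $3\bar\rho$ in absolute value and differ by at most $\delta$. From \eqref{eq:back},
\[
n_m-\alpha_m\ip{v_m}{\hat v_m}^{p-1}v_m
=\sum_{l\ne m}\big(\alpha_lt_l^{p-1}-\hat\alpha_l\hat t_l^{\,p-1}\big)v_l+\sum_{l\ne m}\hat\alpha_l\hat t_l^{\,p-1}(v_l-\hat v_l)+\mathcal E(\hat v_m^{\otimes(p-1)}).
\]
The coefficients in the first sum are $O(\delta\bar\rho^{p-2}+\delta'\bar\rho^{p-1})$, and the second sum is $O(\theta\delta)$. By \eqref{eq:comb}, the right side has norm $O(\zeta)$, where $\zeta=\theta(\delta+\delta'/\sqrt d)+\tau\sqrt d$. Hence $\delta^+\lesssim\zeta$ and $\delta'^+\lesssim\delta^2+\zeta$. These bounds preserve both hypotheses, and they give $\delta^++\delta'^+\le\frac12(\delta+\delta')+O(\tau\sqrt d)$. The claim follows after $K$ steps.\qed

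\section{Proofs for Label Transformation and Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:label}}

Let $j=\beta_k$, $\mu=\E[f^jh_k]\ne0$ and $\tilde y=(\sqrt My)^j$. Hypercontractivity gives $\E\tilde y^2\lesssim M^j$. We first show that
\begin{equation}\label{eq:power}
\E[\tilde yH_k(x)]=\mu\sum_mv_m^{\otimes k}.
\end{equation}
We have $\beta_i\ge j$ for all $1\le i<k$. For $i\ge2$ this follows from the minimality of $k$, and for $i=1$ from $\beta_1\ge\beta_2\ge j$.

The variables $z_m=\ip{v_m}{x}$ are independent, and $\tilde y=(\sum_mf(z_m)+\sqrt M\nu)^j$. Expand this power and correlate it with $\prod_mh_{k_m}(z_m)$, where $\sum_mk_m=k$. A term contributes only if it contains $f(z_m)$ to a power at least $\beta_{k_m}\ge j$ for every $m$ with $k_m>0$. The total power is $j$, so only one $k_m$ can be nonzero. In that case the only contributing term is $f(z_m)^j$, and it gives $\mu$. This proves \eqref{eq:power}.

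The proof of Proposition~\ref{prop:spec} uses only two properties of the label. Its Hermite tensor of the given order is $\sum_m\alpha_mv_m^{\otimes p}$ with $|\alpha_m|\asymp1$, and Lemma~\ref{lem:noise} applies with some $\Lambda\ge M$. So if $k\ge3$, we run it with order $k$ and label $\tilde y$. Batches of size $\tilde O(M^jd^{k/2})$ then give a warm start.

If $k=2$, Lemma~\ref{lem:noise} estimates the matrix \eqref{eq:power} to error $\eta$ from $\tilde O(M^jd)$ samples. Let $Q$ span the $M$ eigenvectors with largest absolute eigenvalues. Then $QQ^\top=VV^\top+O(\eta)$. The input $Q^\top x$ is standard Gaussian in $\R^M$, and
\[
\E[\sqrt My\,H_p(Q^\top x)]=\sum_m\alpha_m(Q^\top v_m)^{\otimes p}.
\]
The vectors $Q^\top v_m$ have Gram matrix $I+O(\eta)$. After normalizing them, Proposition~\ref{prop:spec} applies in dimension $M$, with $\ell=\log d$ unchanged and batches of size $\tilde O(M\cdot M^{p/2})$. If it returns $L$, then $QL$ with the same candidates is a warm start for the original problem.

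In both cases we finish with Phases III and IV on the original labels. Lemmas~\ref{lem:refine} and \ref{lem:second} require only $\tau\sqrt d\le\eta\eps$, that is, $\tilde O(Md\eps^{-2})$ samples.\qed

\subsection{Proof of Theorem~\ref{thm:sq}}

Take $v_m=e_m$ for $m<M$. Let $v_M=v$ be uniform on the unit sphere of the remaining coordinates, which number at least $d/2$. Subtract the first $M-1$ tasks from $y$ and divide by $\varsigma$. This invertible change gives the label
\[
y'=\frac{f(\ip vx)}{\varsigma\sqrt M}+\xi,\qquad\xi\sim\mathcal N(0,1).
\]
Replace the signal by $t(\ip vx)$, where $t(z)=f(z)\mathbf 1\{|z|\le\ell\}/(\varsigma\sqrt M)$, and call the resulting law $P_v$. This changes the distribution by $d^{-\omega(1)}$ in total variation. Since $M\ge d^\gamma$, we have $|t|\le1$. Let $P_0$ be the product of the marginals of $x$ and $y'$, which does not depend on $v$.

\paragraph{Pairwise correlations.}
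Put $F(z,y')=e^{t(z)y'-t(z)^2/2}$, so that $e^{-|y'|-1/2}\le F\le e^{|y'|}$. The likelihood ratio of $P_v$ to $P_0$ is $\mathcal L_v=F(\ip vx,y')/\E_zF(z,y')$. Its Hermite expansion in the first argument gives
\[
\chi(v,v'):=\E_{P_0}(\mathcal L_v-1)(\mathcal L_{v'}-1)=\sum_{k\ge1}\lambda_k\ip v{v'}^k,\qquad
\lambda_k=\E_{\xi}\frac{(\E_z[h_k(z)F(z,\xi)])^2}{\E_zF(z,\xi)} .
\]
By Parseval's identity $\sum_k\lambda_k\le\E e^{3|\xi|+1/2}\lesssim1$. Since $t$ is even, $\lambda_k=0$ for odd $k$.

Fix $k\le p$ and an integer $1\le j\le\beta_k$. Expand $F$ in powers of $t$ up to order $j-1$. The coefficients are polynomials in $\xi$, and the remainder is $O(|t|^j(1+|\xi|)^je^{|\xi|})$. For $i<j$ we have $|\E[h_kt^i]|=d^{-\omega(1)}$, because the untruncated moment vanishes. Also $\E|h_kt^j|\lesssim M^{-j/2}$. Hence $\lambda_k\lesssim M^{-j}$. Take $j=\beta_k$ when it is finite, and otherwise a constant $j$ with $M^j\ge n_*$.

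For independent $v$ and $v'$, w.o.p.\ $|\ip v{v'}|\le\ell/\sqrt d$. On this event, since $p$ is even and $n_*\le d^{p/2+1}$,
\[
|\chi(v,v')|\lesssim\ell^{p+2}\big(n_*^{-1}+d^{-p/2-1}\big)\lesssim\ell^{p+2}/n_* .
\]

\paragraph{Answering the queries.}
Fix a query $\psi$. Let $S$ be the set of $v$ with $\E_{P_v}\psi-\E_{P_0}\psi>\tau_0/2$, and let $\pi$ be its measure. If $\pi>0$, then by Cauchy--Schwarz,
\[
\tau_0^2/4\le\E[\chi(v,v')\mid v,v'\in S]\le O(\ell^{p+2}/n_*)+d^{-\omega(1)}/\pi^2 .
\]
As $\tau_0^2\ge\ell^{p+3}/n_*$, this forces $\pi=d^{-\omega(1)}$, uniformly in $\psi$. The same holds for $-\psi$. Let the oracle answer $\E_{P_0}\psi$ whenever that answer is valid. With probability $1-o(1)$ over $v$ and the algorithm's randomness, the run then coincides with the run under $P_0$, whose output $\hat f$ is independent of $v$.

Suppose one function $\hat f$ is within $\frac12M^{-1/2}$ of the targets of both $v$ and $v'$. Then $\|f(\ip v\cdot)-f(\ip{v'}\cdot)\|_{L^2}\le1$, which implies $|\ip v{v'}|\ge1/2$. So a fixed $\hat f$ succeeds only for a set of $v$ of measure $o(1)$. Averaging yields a fixed $v$ as in the theorem.\qed

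\subsection{Proof of Proposition~\ref{prop:minimax}}

Let $(o_m)_{m\le M}$ be a uniformly random orthonormal frame in the complement of $e_1,\dots,e_M$. For another frame $(o'_m)$, the sum $\sum_m\ip{o_m}{o'_m}$ is centered and $\sqrt M$-Lipschitz in the Frobenius metric. By concentration on the Stiefel manifold, it exceeds $M/2$ with probability $e^{-\Omega(Md)}$. Hence there are $e^{\Omega(Md)}$ frames for which all pairwise sums are at most $M/2$.

Set $t=3\eps\le1/2$. Each frame defines orthonormal features $v_m=\sqrt{1-t^2}\,e_m+t\,o_m$. For two of the resulting targets,
\[
\tfrac12\|f_*-f_*'\|_{L^2}^2=\frac1M\sum_m\Big[1-\big(1-t^2(1-\ip{o_m}{o_m'})\big)^p\Big]-\frac{t^{2p}}M\sum_{m\ne l}\ip{o_m}{o'_l}^p .
\]
Since $a\le1-(1-a)^p\le pa$ on $[0,1]$, the first term lies in $[t^2/2,\,2pt^2]$. By Bessel's inequality, the second is at most $t^{2p}\le t^2/16$ in absolute value. So the targets are more than $2\eps$ apart, while the Kullback--Leibler divergence per sample is $O(\eps^2/\varsigma^2)$. Fano's inequality gives $n\gtrsim\varsigma^2Md\eps^{-2}$.\qed

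\end{document}
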